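\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\Pb{\mathbb{P}}
\def\Z{\mathbb{Z}}
\def\X{\mathcal{X}}
\def\F{\mathcal{F}}
\def\I{\mathcal{I}}
\def\Sc{\mathcal{S}}
\def\Ot{\tilde{O}}
\def\eps{\epsilon}
\def\eb{\bar\epsilon}
\def\one{\mathbf{1}}

\title{On Eigendecay and Minimax Regret in Gaussian Process Bandits with an Unknown Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for Gaussian process bandits depend on the kernel through the decay of its eigenvalues, whereas the algorithms that attain them use the whole kernel. We ask what is achievable, in the frequentist setting, when the decay rate is known and the stationary kernel is not. For eigenvalues $\lambda_m\le m^{-\beta}$, a known kernel gives the regret exponent $\frac{\beta+1}{2\beta}$ in every dimension. We prove that, for an unknown stationary kernel on the torus, the best exponent valid in every dimension is exactly $\frac{2\beta+2}{3\beta+1}$. In low dimension we also find the exact exponent. It is that of the Mat\'ern kernel of the same smoothness, so the eigendecay is of no help there. For simple regret we determine the exponent for every dimension, smoothness and decay rate. The lower bounds rest on sparse random trigonometric polynomials whose maximizer is hidden from all adaptive queries.
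\end{abstract}

\noindent{\small\textbf{\textit{Keywords---}} Eigendecay, effective dimension, unknown kernel, minimax regret, Bayesian optimization.}

\section{Introduction}

In a Gaussian process (GP) bandit, a learner maximizes a function $f$ from $T$ noisy evaluations. In the frequentist setting, $f$ has bounded norm in the reproducing kernel Hilbert space (RKHS) of a kernel $k$. \citet{srinivas} related the regret to the maximal information gain $\gamma_T$, and \citet{valko} obtained regret $\Ot(\sqrt{\gamma_TT})$.\footnote{The notation $\Ot$ hides powers of $\log T$.} \citet{vakili} made this explicit. If the Mercer eigenfunctions are uniformly bounded and the eigenvalues satisfy $\lambda_m=O(m^{-\beta})$, then $\gamma_T=\Ot(T^{1/\beta})$. Under mild continuity the regret is therefore $\Ot(T^{\frac{\beta+1}{2\beta}})$. Exponential eigendecay gives $\Ot(\sqrt T)$.

These exponents do not involve the dimension of the domain, and they suggest that eigendecay is what makes optimization easy. The algorithms behind them, however, are given $k$, which is rarely available. This paper studies how much of the guarantee comes from the eigendecay and how much from knowing the kernel.

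\subsection{Bounds with Known and Unknown Kernels}

For a known kernel the picture is nearly complete. \citet{janz} give sharp rates for $\gamma_T$, and \citet{ma} prove an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for every non-constant continuous kernel on a compact domain.

Guarantees for an unknown kernel mostly concern a few hyperparameters \citep{wang,berkenkamp} or a finite list of priors \citep{ziomek,sandberg}. \citet{liusingh} show that adapting to an unknown degree of smoothness has a polynomial cost. That cost arises because the learner does not know which rate to aim for. In our problem the smoothness, the decay rate and even the eigenfunctions are known. What is missing is which eigenfunctions carry the large eigenvalues. This is the situation with an unknown additive structure, unknown relevant directions or unknown periodicities. We are not aware of published minimax rates for it.

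\subsection{Contribution}

We consider stationary kernels on the $d$-dimensional torus, with eigendecay $\beta$ and smoothness at least $\nu$ in the Mat\'ern scale. Table~\ref{tab} lists the results.

\begin{table}[ht]
\centering\small
\begin{tabular}{llccl}
\toprule
Eigendecay & Regret & Known kernel & Unknown kernel & Matching lower bound\\
\midrule
Polynomial & cumulative & $\frac{\beta+1}{2\beta}$ & $\frac{2\beta+2}{3\beta+1}$ & as $d\to\infty$\\[4pt]
Polynomial & cumulative & $\frac{\beta+1}{2\beta}$ & $\frac{\nu+d}{2\nu+d}$ & if $\frac d\nu\le\frac{\max\{\beta+1,4\}}{\beta-1}$\\[4pt]
Polynomial & simple & $-\frac{\beta-1}{2\beta}$ & $-\max\{\frac{\beta-1}{2\beta+2},\frac{\nu}{2\nu+d}\}$ & always\\[4pt]
Exponential & cumulative & $\frac12$ & $\min\{\frac23,\frac{\nu+d}{2\nu+d}\}$ & as $\beta_e\to0$\\
\bottomrule
\end{tabular}
\caption{Exponents of $T$ in the upper bounds. The third column follows from \citet{vakili}. The last column says when our lower bounds match the fourth. Limits in $d$ and $\beta_e$ are taken after $T\to\infty$.}\label{tab}
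\end{table}

The first row has a simple reading. At accuracy $\eps$, the kernel has effective dimension $s\approx\eps^{-2/(\beta-1)}$. A learner that knows the kernel needs about $s/\eps^2$ queries and can place them at nearly optimal points, so it pays $s/\eps$. Without the kernel there are two losses. The number of queries rises to $s^2/\eps^2$, and the queries have to be made at points that are far from optimal. We show that both losses occur on the same instance. Hence explore-then-commit has the best exponent that is valid in all dimensions.

The second row applies whenever $d\le\nu$, for every $\beta$. In that range no polynomial eigendecay improves on the rate given by smoothness alone.

We do not determine the cumulative regret exponent in intermediate dimensions. There we give upper and lower bounds, including a new algorithm that strictly improves on $\frac{2\beta+2}{3\beta+1}$ in each fixed dimension when $\nu\le2$. The limit in the first row is therefore needed in general.

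\subsection{Other Related Work}

The closest results concern sparse linear bandits. \citet{hao} proved a $T^{2/3}$ lower bound, and \citet{jang} obtained the sharp dependence on the sparsity. We borrow from them the idea of making informative actions costly. Their action sets are designed for the purpose. Here the features are the Fourier characters and every point of the torus is an action, so the obstacle has to be built into $f$ itself.

The squaring of the sparsity is known for linear functionals in the Gaussian sequence model \citep{cailow,collier}. We prove it for adaptive queries, by moment matching \citep{lepski} and Lindeberg's replacement method. Our main construction adapts the secret sharing used in private information retrieval \citep{chor}. The low-dimensional construction uses the spheres of \citet{behrend}, in the spirit of matching vector codes \citep{dvir}. The upper bounds use hard thresholding, Maurey's sampling argument, a multiscale test of the kind common in property testing, and an inequality for shift-invariant spaces \citep{borwein}.

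Section~\ref{s2} sets up the problem. Section~\ref{s3} develops the tool behind the lower bounds, and Section~\ref{s4} gives the regret bounds. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{s2}

Constants $c,C>0$ may depend on all fixed parameters, including $d$, and never on $T$. Asymptotic notation refers to $T\to\infty$, and $L=\lceil\log T\rceil$.

\subsection{The Sequential Optimization Problem}

Let $\X=\mathbb R^d/\Z^d$. At time $t$, a possibly randomized policy chooses $x_t\in\X$ and observes $y_t=f(x_t)+\varepsilon_t$, where the $\varepsilon_t$ are independent standard normal variables. Write $\Delta(x)=\max f-f(x)$. The cumulative regret is $R(T)=\sum_{t\le T}\Delta(x_t)$. The simple regret of a point $\hat x$ returned after $T$ queries is $\Delta(\hat x)$.

\subsection{Stationary Kernels and Regularity Assumptions}

Let $e_\omega(x)=e^{2\pi i\omega\cdot x}$ and $|\omega|=\max\{1,\|\omega\|_\infty\}$ for $\omega\in\Z^d$. A continuous stationary kernel and its RKHS norm have the form
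\[
k(x,x')=\sum_\omega\lambda(\omega)e_\omega(x-x'),\qquad \|f\|_{H_k}^2=\sum_\omega\frac{|\hat f(\omega)|^2}{\lambda(\omega)},
\]
where $\lambda(\omega)=\lambda(-\omega)\ge0$ and $0/0=0$. The eigenfunctions are sines and cosines, so the boundedness assumption of \citet{vakili} holds. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the sorted eigenvalues.

\begin{assumption}\label{ass}
For given $\beta>1$ and $\nu>0$, \textbf{a)} $\lambda_m\le m^{-\beta}$ for all $m$, and \textbf{b)} $\sum_\omega\lambda(\omega)|\omega|^{2\nu}\le1$.
\end{assumption}

Up to scaling, part b) holds for periodic Mat\'ern kernels of any order above $\nu$. It provides the continuity needed to discretize $\X$. By \emph{exponential eigendecay} we mean that a) is replaced by $\lambda_m\le\exp(-m^{\beta_e})$.

Let $\F$ be the union of the unit balls of $H_k$ over all kernels satisfying Assumption~\ref{ass}. The learner knows $T,d,\beta,\nu$ and does not know $k$. Define
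\[
R^*(T)=\inf_{\text{policies}}\ \sup_{f\in\F}\E R(T),\qquad r^*(T)=\inf_{\text{policies}}\ \sup_{f\in\F}\E\Delta(\hat x).
\]
Returning a uniformly chosen query shows that $R^*(T)\ge Tr^*(T)$. We use the abbreviations
\[
b=\frac2{\beta-1},\qquad D=\frac d\nu,\qquad \varrho(\zeta)=\frac{1+\zeta}{2+\zeta}.
\]
Then $\varrho(b)=\frac{\beta+1}{2\beta}$, $\varrho(1+2b)=\frac{2\beta+2}{3\beta+1}$ and $\varrho(D)=\frac{\nu+d}{2\nu+d}$.

Let $\omega_m$ be the frequency of $\lambda_m$. By the Cauchy--Schwarz inequality, every $f\in\F$ satisfies
\begin{equation}\label{tails}
\sum_\omega|\hat f(\omega)||\omega|^\nu\le1,\qquad \sum_{m>S}|\hat f(\omega_m)|\le\Big(\sum_{m>S}\lambda_m\Big)^{1/2}\le CS^{-1/b}.
\end{equation}

\subsection{Sparse Trigonometric Polynomials}

The degree of a trigonometric polynomial is the largest $|\omega|$ among its frequencies.

\begin{lemma}\label{member}
\textbf{a)} A real trigonometric polynomial $f$ with at most $S$ frequencies and degree at most $W$ belongs to $\F$ if $\|\hat f\|_1\le\min\{S^{-1/b},W^{-\nu}\}$.
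\textbf{b)} If $f_1,\dots,f_J\in\F$, then $J^{-(\beta+2)/2}\sum_jf_j\in\F$.
\end{lemma}

\begin{proof}
a) Take $\lambda(\omega)=\|\hat f\|_1|\hat f(\omega)|$. Then $\|f\|_{H_k}\le1$ and Assumption~\ref{ass}b holds. For $m\le S$ we have $\lambda_m\le\|\hat f\|_1^2/m\le S^{1-\beta}/m\le m^{-\beta}$.

b) Take $k=J^{-\beta-1}\sum_jk_j$. If $\lambda(\omega)\ge t$, then some $k_j$ has eigenvalue at least $J^\beta t$ at $\omega$. This happens for at most $J(J^\beta t)^{-1/\beta}=t^{-1/\beta}$ frequencies, which gives Assumption~\ref{ass}a. Assumption~\ref{ass}b is clear, and $\|\sum_jf_j\|_{H_k}^2\le J^{\beta+2}$ by Cauchy--Schwarz.
\end{proof}

For an integer $W$, let $G=(\Z/W\Z)^d$, and identify $x\in G$ with the grid point $x/W\in\X$. A function $\psi:G\to\mathbb C$ expands in the characters $\chi_\omega(x)=e^{2\pi i\omega\cdot x/W}$, $\omega\in\{0,\dots,W-1\}^d$. We call $\psi$ \emph{$u$-simple} if it has at most $u$ nonzero coefficients and $\|\hat\psi\|_1\le u$. We extend it to $\X$ by
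\[
\I\psi=\mathrm{Re}\sum_\omega\hat\psi(\omega)e_\omega .
\]
The map $\I$ is real-linear, and $\I\psi=\mathrm{Re}\,\psi$ on the grid. It at most doubles the number of frequencies and does not increase the $\ell_1$ norm of the coefficients. Let $\delta_z$ be the indicator of $z\in G$, and let $B_z=\I\delta_z$. Then $B_z(z)=1$, and Parseval's identity gives
\begin{equation}\label{parseval}
\sum_{z\in G}B_z(x)^2\le1\qquad\text{for all }x\in\X.
\end{equation}

We will use the following standard fact several times. Take the average of $s$ i.i.d.\ random trigonometric polynomials, each of degree at most $W$ and with coefficient $\ell_1$ norm at most $w$, where $s,W\le T^{O(1)}$. With probability at least $1-1/T$,
\begin{equation}\label{maurey}
\|\text{average}-\text{mean}\|_\infty\le Cw\sqrt{L/s}.
\end{equation}
This follows from Hoeffding's inequality on a net of mesh $1/(Ws)$, because each term is $CwW$-Lipschitz.

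\section{Hiding the Maximizer from an Adaptive Learner}\label{s3}

The bump $B_z$ is hard to find, but it has too many frequencies to lie in $\F$ at a useful height. We construct a sparse random polynomial that the learner cannot distinguish from a multiple of $B_z$ plus a background independent of $z$. For cumulative regret, the background must also vanish on the set $A$ of candidate maximizers. Otherwise it could be learned there at little cost.

\subsection{Private Needles}

\begin{definition}\label{needle}
Let $A\subseteq G$, and let $V$ be a linear space of functions on $G$. The pair $(A,V)$ has \emph{$(K,u)$-private needles} if there is a finitely supported probability measure $\mu$ on $K$-tuples of $u$-simple elements of $V$ with the following property. For each $z\in A$, there are a random seed, a $u$-simple function $p$ determined by the seed, and random functions $\phi_1,\dots,\phi_K$ such that
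\begin{enumerate}
\item given the seed, the $\phi_j$ are independent, each with mean $p-\delta_z$;
\item the unconditional law $\mu_z$ of $(\phi_1,\dots,\phi_K)$ satisfies $\mu_z\le u\mu$.
\end{enumerate}
\end{definition}

When $V$ consists of the functions vanishing on $A$, the sparse function $p$ equals $1$ at $z$ and $0$ on the rest of $A$. The second condition says that $K$ random terms of an expansion of $p-\delta_z$ reveal little about $z$.

\begin{theorem}[Hiding the maximizer]\label{hide}
Fix $d$ and $K$, and let $W,s\le T^{O(1)}$ be positive integers and $a>0$. Suppose that $(A,V)$ has $(K,u)$-private needles. Put $\eps=c_Kas/u$, for a suitable constant $c_K\in(0,1]$. For each $z\in A$, there is a random real trigonometric polynomial $F_z$ with at most $2Kus$ frequencies, degree at most $W$ and $\|\hat F_z\|_1\le Kuas$, such that the following hold.

\textbf{a)} If $u^4L=o(s)$, then $\|F_z-\eps B_z\|_\infty=o(\eps)$ with probability at least $1-1/T$.

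\textbf{b)} Let $z$ be uniform on $A$, and let $g$ be a fixed continuous function. Consider a policy that makes at most $T$ queries to $F_z-g$ and may then return a point $\hat x$. Suppose that every possible run satisfies
\begin{equation}\label{budget}
a^2\sum_t(\I\psi)(x_t)^2\le\sigma^2\quad\text{for all $\psi\in V$ with }\|\hat\psi\|_1\le Ku .
\end{equation}
Then the probability that it returns a point with $|B_z(\hat x)|\ge1/4$ is at most
\[
\frac{16}{|A|}+2s\sigma^{K+1}+2\Big(\frac{a^2s^2T}{|A|}\Big)^{1/3}.
\]
\end{theorem}

\emph{Proof sketch.} The polynomial $F_z$ is a sum of $s$ independent sparse terms. A small fraction of them are needles $p$. The others follow a background law, perturbed so as to cancel the first $K$ moments of $p-\delta_z$. Privacy ensures that the perturbed law is still nonnegative. Condition~\eqref{budget} says that each single term lies below the noise level, so the terms can be replaced one at a time by pure background. Appendix~\ref{appA} gives the details.

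\subsection{Construction of Private Needles}

\begin{lemma}\label{construct}
\textbf{a)} If $A=G$ and $V$ contains all functions, there are $(K,4^K)$-private needles.

\textbf{b)} Let $W=2^\ell$, let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors, and put
\[
A=\Big\{\sum_{j=0}^{\ell-1}2^j\mathbf e_{i_j}:\ i_0,\dots,i_{\ell-1}\in\{1,\dots,d\}\Big\}.
\]
Let $V$ be the space of functions vanishing on $A$. Then there are $(K,u)$-private needles with $u=C_{d,K}W^{2K}$.
\end{lemma}

In b), $|A|=W^{\log_2d}$, while the exponent of $W$ in $u$ does not depend on $d$. In a large fixed dimension, $u$ is thus an arbitrarily small power of $|A|$.

\begin{proof}
Every complex number of modulus at most $1$ is the mean of a random element of $\Sigma=\{\pm1\pm i\}$.

a) Take $p=0$ and $\phi=\varsigma\chi_\omega$, where $\omega$ is uniform and $\varsigma\in\Sigma$ has conditional mean $-\overline{\chi_\omega(z)}$. Then $\E\phi=-\delta_z$. Use $K$ independent copies, and let $\mu$ be the law obtained when each $\varsigma$ is uniform.

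b) Write $x^{(j)}\in\{0,1\}^d$ for the vector of $j$th binary digits of $x\in G$, and put
\[
\Gamma_j(x)=\sum_{i=1}^dx^{(j)}_i-1 .
\]
The set $A$ is the common zero set of $\Gamma_0,\dots,\Gamma_{\ell-1}$. Each $\Gamma_j$ is a sum of functions of one coordinate, and so it is $(dW+1)$-simple.

Fix $z\in A$ with digits $z^{(j)}=\mathbf e_{i_j}$. Let $H_j=\{x:x\equiv z\bmod 2^j\}$. For $\xi\in\{0,1\}^d$, put $\chi_{j,\xi}(x)=\chi_{2^{\ell-1-j}\xi}(x-z)$. Then
\begin{equation}\label{walsh}
\chi_{j,\xi}(x)=(-1)^{\xi\cdot(x^{(j)}-z^{(j)})}\ \text{ on }H_j,\qquad \one_{H_j}=\E\prod_{j'<j}\chi_{j',\xi_{j'}},
\end{equation}
where the $\xi_{j'}$ are independent and uniform.

\emph{The needle.} The seed consists of independent binary matrices $\Xi_0,\dots,\Xi_{\ell-1}$ of size $2K\times d$. Column $i_j$ of $\Xi_j$ is zero. Its other columns are independent and uniform among the balanced vectors, those with exactly $K$ ones. Let $p_j$ be the average of $\chi_{j,\xi}$ over the rows $\xi$ of $\Xi_j$, and let $p=\prod_jp_j$. Then $p$ has at most $(2K)^\ell\le W^{2K}$ frequencies, and $\|\hat p\|_1\le1$. By \eqref{walsh}, if $x\in H_j$ and $x^{(j)}=\mathbf e_i$, then $p_j(x)=\one\{i=i_j\}$.

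\emph{The expansion.} Put $P_j=\one_{H_j}\prod_{j'\ge j}p_{j'}$, so that $P_0=p$ and $P_\ell=\delta_z$. The last observation shows that $P_j=P_{j+1}$ where $\Gamma_j=0$. Also $P_{j+1}=0$ where $\Gamma_j\ne0$. Hence $P_j-P_{j+1}=\one\{\Gamma_j\neq0\}P_j$.

On $H_j$, the function $p_j\one\{\Gamma_j\ne0\}/\Gamma_j$ depends only on $x^{(j)}$ and is bounded by $1$. By \eqref{walsh}, it equals $\sum_\xi w_{j,\xi}\chi_{j,\xi}$ there, with $|w_{j,\xi}|\le1$. Summing over $j$ gives
\begin{equation}\label{expand}
p-\delta_z=\sum_{j=0}^{\ell-1}\Gamma_j\,\one_{H_j}\Big(\sum_{\xi}w_{j,\xi}\chi_{j,\xi}\Big)\prod_{j'>j}p_{j'} .
\end{equation}

Given the seed, sample $\phi$ as follows. Choose $j$ uniformly. For $j'\le j$, let $\xi_{j'}$ be uniform on $\{0,1\}^d$. For $j'>j$, let $\xi_{j'}$ be a uniformly chosen row of $\Xi_{j'}$. Put $\omega=\sum_{j'}2^{\ell-1-j'}\xi_{j'}$, draw $\varsigma\in\Sigma$ with conditional mean $w_{j,\xi_j}\overline{\chi_\omega(z)}$, and set
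\[
\phi=\ell\,2^d\varsigma\,\Gamma_j\chi_\omega .
\]
This function belongs to $V$ and is $C_dW^2$-simple. By \eqref{walsh} and \eqref{expand}, its conditional mean is $p-\delta_z$. Let $\phi_1,\dots,\phi_K$ be conditionally independent copies.

\emph{Privacy.} Let $\mu$ be the law produced by the same sampling when all columns of all matrices are uniform balanced vectors and each $\varsigma$ is uniform. It does not depend on $z$.

Condition on the $K$ choices of $j$ and on all the row indices. At most $K$ rows of each matrix are read. A uniform balanced column vanishes on these rows with probability at least $\binom{2K}K^{-1}\ge4^{-K}$. Thus every outcome of the vectors $\xi$ is at most $4^{K\ell}=W^{2K}$ times as likely as in the sampling that defines $\mu$. The $K$ variables $\varsigma$ contribute a further factor of at most $4^K$.
\end{proof}

\section{The Minimax Regret with an Unknown Kernel}\label{s4}

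\begin{theorem}[Upper bounds]\label{upper}
For all $d$, $\nu$ and $\beta$, the following hold.

\textbf{a)} $r^*(T)=\Ot\big(T^{-1/(2+\min\{D,2b\})}\big)$ and $R^*(T)=\Ot\big(T^{\varrho(\min\{D,1+2b\})}\big)$. Under exponential eigendecay, the same bounds hold with $b=0$.

\textbf{b)} If $\nu\le2$, then $R^*(T)=\Ot\big(T^{\varrho(\min\{D,\,1+2b-b/D\})}\big)$.
\end{theorem}

Part a) combines a known bound for H\"older functions with thresholding of Fourier coefficients. Part b) first discards poor regions. It then uses the fact that checking a fitted model on a small cube is much cheaper than fitting one there. Its algorithm searches over sparse models and is not computationally efficient. The proofs are in Appendix~\ref{appB}.

\begin{theorem}[Lower bounds]\label{lower}
Fix $\nu>0$, $\beta>1$ and $\eta>0$. The following bounds hold for all sufficiently large $T$.

\textbf{a)} For every $d$, $r^*(T)\ge T^{-1/(2+\min\{D,2b\})-\eta}$.

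\textbf{b)} There is $d_0(\nu,\beta,\eta)$ such that, for every fixed $d\ge d_0$, $R^*(T)\ge T^{\varrho(1+2b)-\eta}$.

\textbf{c)} For every $d$, $R^*(T)\ge T^{\varrho(\min\{D,1+b\})-\eta}$. Under exponential eigendecay, this holds with $b=0$ if $\beta_e$ is smaller than a positive constant depending on $d,\nu,\eta$.
\end{theorem}

Parts a) and b) apply Theorem~\ref{hide} to the two cases of Lemma~\ref{construct}. Part c) needs a set of candidate maximizers that nearly fills the grid, and uses different needles. The proofs are in Appendix~\ref{appC}. Together with $R^*\ge Tr^*$, the two theorems give Table~\ref{tab}.

\begin{corollary}
For all $\nu>0$ and $\beta>1$,
\[
\lim_{d\to\infty}\liminf_{T\to\infty}\frac{\log R^*(T)}{\log T}=\sup_{d\ge1}\,\limsup_{T\to\infty}\frac{\log R^*(T)}{\log T}=\frac{2\beta+2}{3\beta+1}.
\]
If $\frac d\nu\le\frac{\max\{\beta+1,4\}}{\beta-1}$, then $R^*(T)=T^{\frac{\nu+d}{2\nu+d}+o(1)}$. For every $d$,
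\[
r^*(T)=T^{-\max\left\{\frac{\beta-1}{2\beta+2},\,\frac\nu{2\nu+d}\right\}+o(1)}.
\]
\end{corollary}

\section{Conclusion}

Eigendecay still gives a regret exponent free of the dimension when the stationary kernel is unknown, but the best such exponent rises from $\frac{\beta+1}{2\beta}$ to $\frac{2\beta+2}{3\beta+1}$. In low dimension the benefit of eigendecay for cumulative regret disappears. Our results are for the torus and identify exponents only. The cumulative regret exponent remains open in intermediate dimensions, and for exponential eigendecay with a given $\beta_e$.

\appendix

\section{(Proof of Theorem~\ref{hide})}\label{appA}

\paragraph{Matching moments.} We regard the functions on $G$ as a real vector space and take tensor powers over $\mathbb R$. Let $\mathbf c$ be uniform on $[-1,1]^K$. The Gram matrix of the monomials of degree at most $K$ is invertible. So there is a polynomial $Q$ with
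\[
\E[Q(\mathbf c)\,c_1\cdots c_j]=1/j!\qquad(0\le j\le K)
\]
that is orthogonal to all other monomials of degree at most $K$. Take the constant in the theorem to be $1/\|Q\|_\infty$, and put $\theta=1/(u\|Q\|_\infty)$, so that $\eps=as\theta$.

The background is $\psi^0=\sum_jc_j\phi_j$, where $(\phi_j)\sim\mu$ is independent of $\mathbf c$. It has mean zero. For $z\in A$, define a random pair $(\psi,h)$ whose law is the sum of two measures.
\begin{itemize}
\item With total mass $\theta$, draw $p$ as in Definition~\ref{needle} and take $(\psi,h)=(p-\delta_z,1)$.
\item Take $(\psi,h)=(\sum_jc_j\phi_j,0)$ under the measure $[\mu(d\phi)-\theta Q(\mathbf c)\mu_z(d\phi)]\,\Pb(d\mathbf c)$.
\end{itemize}
The second measure has mass $1-\theta$, and it is nonnegative because $\mu_z\le u\mu$. The function $\psi+h\delta_z$ is always $Ku$-simple. Also $\psi\in V$ and $\|\hat\psi\|_1\le Ku$, since $p-\delta_z$ is an average of $u$-simple elements of $V$.

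For $1\le j\le K$, the choice of $Q$ and conditional independence give
\[
\E_{\mathbf c,\,\phi\sim\mu_z}\Big[Q(\mathbf c)\Big(\sum_ic_i\phi_i\Big)^{\otimes j}\Big]
=\frac1{j!}\sum_{\pi}\E\big[\phi_{\pi(1)}\otimes\dots\otimes\phi_{\pi(j)}\big]=\E(p-\delta_z)^{\otimes j},
\]
where $\pi$ runs over the permutations of $\{1,\dots,j\}$. The two terms of weight $\theta$ therefore cancel, and
\begin{equation}\label{moments}
\E\psi^{\otimes j}=\E(\psi^0)^{\otimes j}\qquad(1\le j\le K).
\end{equation}
Take $s$ independent copies $(\psi_i,h_i)$ and set
\[
F_z=a\sum_{i=1}^s\I(\psi_i+h_i\delta_z).
\]
The bounds on its frequencies, degree and coefficients are immediate. Its mean is $\eps B_z$. By \eqref{maurey}, it deviates from the mean by $O(au\sqrt{sL})$, which is $o(\eps)$ if $u^4L=o(s)$. This proves a).

\paragraph{Replacing one term.} Fix a policy with at most $T$ queries, an event $E$ determined by its run, and a continuous function $f_0$. Let $\Phi(v)$ be the probability of $E$ when the objective is $f_0+v$, where $v$ lies in the range of $\I$. The Gaussian likelihood shows that $\Phi$ is smooth. Suppose that $\sum_tv(x_t)^2\le\sigma^2$ on every run. We claim that
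\begin{equation}\label{deriv}
\Big|\frac{d^j}{dr^j}\Phi(rv)\Big|\le\sqrt{j!}\,\sigma^j\qquad\text{for all $r$ and $j$}.
\end{equation}

To see this, append to the run one more observation, with mean $r(\sigma^2-\sum_tv(x_t)^2)^{1/2}$ and unit Gaussian noise. The likelihood ratio of the parameter $r+r'$ to the parameter $r$ is then $\exp(r'Z-r'^2\sigma^2/2)$, where $Z$ does not depend on $r'$. This ratio has mean $1$ for every $r'$, so $Z\sim N(0,\sigma^2)$. Differentiating at $r'=0$ shows that the derivative in \eqref{deriv} is $\sigma^j\E[\one_E\mathrm{He}_j(Z/\sigma)]$, where $\mathrm{He}_j$ is the $j$th Hermite polynomial. Cauchy--Schwarz proves the claim.

Thus $\Phi(v)$ is within $\sigma^{K+1}$ of its Taylor polynomial of degree $K$ at $0$. By \eqref{moments}, that polynomial has the same expectation at $v=a\I\psi$ and at $v=a\I\psi^0$. Under \eqref{budget}, replacing one $\psi_i$ by an independent copy $\psi^0_i$ of the background, with the other terms held fixed, changes the probability of $E$ by at most $2\sigma^{K+1}$.

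\paragraph{Proof of b).} Put $\xi=(a^2s^2T/|A|)^{1/3}$ and $H=T/(\xi|A|)$. Let $E_z$ be the event that $\sum_tB_z(x_t)^2\le H$ and that no point with $|B_z(\hat x)|\ge1/4$ is returned. We compare the three objectives
\[
f^0=a\sum_i\I\psi^0_i-g,\qquad f^1_z=a\sum_i\I\psi_i-g,\qquad F_z-g=f_z^1+a\Big(\sum_ih_i\Big)B_z .
\]
Under $f^0$, the run is independent of $z$. By \eqref{parseval} and Markov's inequality, $E_z$ has probability at least $1-\xi-16/|A|$, on average over $z$. Passing to $f_z^1$ takes $s$ replacements and costs at most $2s\sigma^{K+1}$.

For the last step, halt the policy before any query that would bring $\sum_tB_z(x_t)^2$ above $H$. The halted run still determines $E_z$. Given all $(\psi_i,h_i)$, the Kullback--Leibler divergence between its laws under $f^1_z$ and $F_z-g$ is at most $a^2s^2H/2=\xi^2/2$. By Pinsker's inequality, this step costs at most $\xi/2$. \qed

\section{(Proof of Theorem~\ref{upper})}\label{appB}

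\subsection*{Part a)}

By \eqref{tails}, $\F$ lies in a fixed ball of the H\"older class of order $\nu$. On such a ball, regret $\Ot(T^{\varrho(D)})$ is attainable. This follows from uniform discretization if $\nu\le1$, and it is the main result of \citet{liu} if $\nu>1$. It also gives $r^*(T)=\Ot(T^{-1/(2+D)})$.

For the bounds involving $b$, query $n\le T$ independent uniform points. For $|\omega|\le T^{1/\nu}$, compute $n^{-1}\sum_ty_t\overline{e_\omega(x_t)}$. With probability at least $1-1/T$, all these estimates are within $\tau=C\sqrt{L/n}$ of $\hat f(\omega)$. Keep those of modulus above $2\tau$, and call the resulting polynomial $\tilde f$. Each of these coefficients, kept or not, then has error at most $3\min\{|\hat f(\omega)|,\tau\}$. By \eqref{tails}, for every $S$,
\[
\|\tilde f-f\|_\infty\le3S\tau+3\Big(\sum_{m>S}\lambda_m\Big)^{1/2}+\frac1T .
\]
Take $S=\lceil\tau^{-b/(1+b)}\rceil$, or a suitable power of $L$ under exponential eigendecay. The right side is then $\Ot(n^{-1/(2+2b)})$. For simple regret, take $n=T$ and return a maximizer of $\tilde f$. For cumulative regret, take $n=\lceil T^{\varrho(1+2b)}\rceil$ and query that maximizer in all remaining rounds.

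\subsection*{Part b)}

Let $\zeta=1+2b-b/D$. By a), we may assume $\zeta<D$. Since $D\ge1/2$, this implies $D>1$ and $b<D$. Put
\[
\eps=T^{-1/(2+\zeta)},\quad s=\lceil\eps^{-b}\rceil,\quad\delta=\eps/\sqrt s,\quad r=1/\lceil s^{1/d}\rceil,\quad\rho=r^\nu\asymp s^{-1/D}.
\]
Then $\rho\ge c\eps$, $s\rho\ge c$ and $\rho s^2/\eps^2\asymp\eps T$. We choose the constants so that all the concentration statements below hold together with probability $1-O(1/T)$.

\paragraph{A finite model.} Let $\mathcal G$ consist of the real trigonometric polynomials that are bounded by $2$, have at most $CsL$ frequencies and degree at most $T^{1/\nu}$, and have coefficients in $T^{-3}(\Z+i\Z)$. Then $\log|\mathcal G|=O(sL^2)$.

Every $f\in\F$ is uniformly within $O(\delta)$ of some $f_0\in\mathcal G$. Indeed, discard the frequencies above $T^{1/\nu}$, and keep the remaining terms among $\omega_1,\dots,\omega_s$. By \eqref{tails}, the other terms have coefficient $\ell_1$ norm $O(\eps)$. Replace their sum by an unbiased average of $sL$ terms, sampled in proportion to the moduli of the coefficients. By \eqref{maurey}, the error is $O(\delta)$ for some outcome. Finally take the real part and round.

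\paragraph{A local inequality.} If $v$ has $S$ frequencies, then for every $x$,
\begin{equation}\label{nik}
|v(x)|^2\le2^dS\cdot\big(\text{mean of }|v|^2\text{ over }x+[-r,r]^d\big).
\end{equation}
To prove this, take an orthonormal basis of the span of these characters for the uniform measure on $Q_0=[-r/2,r/2]^d$. The sum of its squared moduli is at most $S$ at some $y\in Q_0$. So every $v'$ in the span satisfies $|v'(y)|^2\le S\cdot\text{mean}_{Q_0}|v'|^2$. Apply this to $v'=v(\cdot+x-y)$.

\paragraph{Localization.} Partition $\X$ into $O(s)$ cubes of side $r$. As $\nu\le2$, \eqref{tails} gives $|f(x+h)+f(x-h)-2f(x)|\le C\|h\|^\nu$. Hence $\Delta(x+h)\le2\Delta(x)+C\|h\|^\nu$.

Estimate $f$ to accuracy $\rho$ at the center of each cube. Retain the cubes whose estimate is within $C'\rho$ of the best, for a large constant $C'$. A cube containing a maximizer is retained. Also $\Delta=O(\rho)$ on the concentric triple $3Q$ of every retained cube $Q$. This stage has regret $\Ot(s/\rho^2)=\Ot(\rho s^2/\eps^2)$.

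\paragraph{Fitting and checking.} Initially all retained cubes are unresolved. Repeat the following round. Query $n=\lceil sL^2/\delta^2\rceil$ independent points, each uniform in $3Q$ for a uniformly chosen unresolved cube $Q$. Let $\tilde f$ be the least squares fit in $\mathcal G$, and let $v=\tilde f-f$. The standard oracle inequality for a finite bounded class bounds the mean of $v^2$ under this design by
\[
C\big(\|f_0-f\|_\infty^2+(\log|\mathcal G|+L)/n\big)=O(\delta^2).
\]
So, for a constant $C_0\ge1$, the mean of $v^2$ over $3Q$ is at most $C_0\delta^2$ for at least half of the unresolved cubes.

Now test each unresolved cube. For every $j\ge0$ with $2^j\delta\le3$, draw $\lceil CL\rceil4^j$ uniform points of $3Q$. Estimate $v$ at each of them to accuracy $2^j\delta$, using $O(L4^{-j}\delta^{-2})$ queries. The cube passes if, for every $j$, at most a fraction $2C_04^{-j}$ of the estimates exceed $2^{j+1}\delta$ in modulus. A cube that passes is resolved and is assigned the estimate $\tilde f$.

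By the Markov and Chernoff inequalities, every cube with mean square at most $C_0\delta^2$ passes. Hence there are $O(L)$ rounds. By Chernoff's inequality again, if a cube passes then $|v|>3\cdot2^j\delta$ on at most a fraction $4C_04^{-j}$ of $3Q$, for each $j$. As $|v|\le3$, the mean of $v^2$ over $3Q$ is then $O(L\delta^2)$. Applying \eqref{nik} to $\tilde f-f_0$ gives $|v|=O(L\eps)$ throughout $Q$.

Once all cubes are resolved, query a maximizer of the assigned estimates in all remaining rounds. Its gap is $O(L\eps)$. Fitting and checking use $\Ot(s/\delta^2)=\Ot(s^2/\eps^2)$ queries, each with gap $O(\rho)$. The total regret is $\Ot(\eps T)=\Ot(T^{\varrho(\zeta)})$, also if the horizon is reached earlier. \qed

\section{(Proof of Theorem~\ref{lower})}\label{appC}

It suffices to prove the bounds for small $\eta$, with a loss $cT^{-2\eta}$ in place of $T^{-\eta}$.

\subsection*{Part a)}

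Let $\zeta=\min\{D,2b\}$ and $K=\lceil1/\eta\rceil$. Use Lemma~\ref{construct}a, in which $u$ is a constant, with
\[
\eb=T^{-1/(2+\zeta)},\quad W=\lceil\eb^{\,-1/\nu}\rceil,\quad s=\lfloor\eb^{\,-\zeta/2}\rfloor,\quad a=T^{-1/2-\eta},\quad g=0.
\]
We have $as\asymp\eb T^{-\eta}$ and $s^{-1/b}\ge\eb$. Thus $F_z\in\F$ for large $T$, by Lemma~\ref{member}.

Every policy satisfies \eqref{budget} with $\sigma=KuT^{-\eta}$. Since $s\le\sqrt T$, we get $s\sigma^{K+1}\to0$. Also $a^2s^2T/|A|\le T^{-2\eta}\eb^{\,D-\zeta}\to0$. By Theorem~\ref{hide}, the returned point has gap at least $\eps/2$ with probability $1-o(1)$, where $\eps\asymp\eb T^{-\eta}$.

\subsection*{A reduction for cumulative regret}

Given a policy, a function $g\ge0$ and $\eps>0$, define the \emph{truncated policy} as follows. It halts, and returns nothing, just before a query that would bring $\sum_tg(x_t)$ above $\eps T$. If this never happens, it returns a uniformly chosen query.

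\begin{lemma}\label{reduce}
Let $f=F-g$ be a random objective. Suppose that, with probability $1-o(1)$, we have $\max f\ge(1-o(1))\eps$ and $\max F\le(1+o(1))\eps$. Suppose also that the truncated policy returns a point with $F>\eps/3$ with probability $o(1)$. Then the original policy has $\E R(T)\ge\eps T/5$ for large $T$.
\end{lemma}

\begin{proof}
On the stated event, $\Delta\ge g-o(\eps)$ everywhere, so halting implies $R(T)\ge\eps T/2$. Also $F(x)\le\eps/3$ implies $\Delta(x)\ge\eps/2$. For uniform $t\le T$, Markov's inequality gives
\[
1-o(1)\le\Pb(R(T)\ge\eps T/2)+\Pb(\Delta(x_t)\ge\eps/2)\le\frac{4\,\E R(T)}{\eps T}.\qedhere
\]
\end{proof}

\subsection*{Part b)}

Let $K=\lceil1/\eta\rceil$. Use Lemma~\ref{construct}b with $W=2^\ell\in[T^\kappa,2T^\kappa)$, where $\kappa>0$ is chosen below. Put
\[
\eb=T^{-1/(3+2b)},\qquad s=\lfloor\eb^{\,-b}\rfloor,\qquad a=T^{-\eta}\eb/s,
\]
and let $\eps$ and $F_z$ be given by Theorem~\ref{hide}.

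\paragraph{The penalty.} With $\Gamma_j$ as in the proof of Lemma~\ref{construct}, define on $\X$
\[
g_0(x)=\sum_{j<\ell}(\I\Gamma_j)(x)^2+\sum_{i=1}^d\sin^2(\pi Wx_i).
\]
This polynomial vanishes on $A$. It has degree at most $2W$ and $O(W^3)$ frequencies, and $\|\hat g_0\|_1=O(W^3)$. We claim that
\[
g_0(x)\ge cW^{-2}\operatorname{dist}(x,A)^2 .
\]
Let $y$ be the grid point nearest to $x$, at sup-distance $r$. The second sum is at least $4W^2r^2$, which settles the case $y\in A$. Otherwise $|\Gamma_j(y)|\ge1$ for some $j$. As $\I\Gamma_j$ is $CW^2$-Lipschitz, either $|\I\Gamma_j(x)|\ge1/2$ or $r\ge cW^{-2}$. In both cases $g_0(x)\ge c'W^{-2}$, and the claim follows.

Set $g=W^{-C_1}g_0$, where $C_1=4+3/b+\nu$.

\paragraph{The parameters.} Recall that $u=C_{d,K}W^{2K}$. Choose $\kappa$ so small that
\[
u^{1+1/b}W^\nu=o(T^\eta),\qquad u^2W^{C_1+4}=o(T^\eta),\qquad u^4L=o(s).
\]
Only the exponents of $T$ matter here, so $\kappa$ depends on $\nu,\beta,\eta$ and not on $d$. Let $d\ge d_0=\lceil2^{1/\kappa}\rceil$. Then $|A|=W^{\log_2d}\ge T$.

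By the first condition and Lemma~\ref{member}a, any fixed multiple of $F_z$ lies in $\F$ for large $T$. The same holds for $g$, by the choice of $C_1$. Lemma~\ref{member}b gives $F_z-g\in\F$ for every realization.

\paragraph{The regret.} If $\psi\in V$ and $\|\hat\psi\|_1\le Ku$, then $\I\psi$ vanishes on $A$ and is $CuW$-Lipschitz. Hence $(\I\psi)^2\le Cu^2W^{C_1+4}g$. The truncated policy therefore satisfies
\[
a^2\sum_t(\I\psi)(x_t)^2\le Cu^2W^{C_1+4}a^2\eps T\le Cu^2W^{C_1+4}\,T^{-3\eta}\,\frac{\eb^{\,3}T}{s^2}\le T^{-2\eta}
\]
for large $T$, because $\eb^{\,3}T/s^2=O(1)$. So \eqref{budget} holds with $\sigma=T^{-\eta}$. Since $s\le\sqrt T$ and $as=o(1)$, all three terms in Theorem~\ref{hide}b tend to zero. Together with Theorem~\ref{hide}a and $g(z)=0$, this verifies the hypotheses of Lemma~\ref{reduce}. We conclude that
\[
R^*(T)\ge\eps T/5\ge c\,\eb\,T^{1-2\eta}=c\,T^{\varrho(1+2b)-2\eta}.
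\]

\subsection*{Part c)}

Let $\zeta=\min\{D,1+b\}$, $\eb=T^{-1/(2+\zeta)}$ and $\eps=\eb T^{-\eta}$. Take $\eta$ small enough that $\eps^{-2}\le T$. Fix a large integer $J$, and put $m=L^J$ and $q=L^{J+3}$. Let $n$ be the least integer with $q^{nJ}\ge\eb^{\,-1/\nu}$, and put $M=q^n$ and $W=M^J$. Then $n=o(L)$ and $W\le\eb^{\,-1/\nu}L^{O(1)}$.

By the pigeonhole principle, for some integer $R$ the sphere
\[
\Sc=\{v\in\{0,\dots,m-1\}^{d\times n}:\|v\|_2^2=R\}
\]
has at least $m^{dn}L^{-O(1)}$ points. Note that $m^{dn}=M^{dJ/(J+3)}$. We can thus choose $J$ so that, for large $T$,
\begin{equation}\label{Jchoice}
M^\nu\le T^{\eta/4},\qquad|\Sc|\le T,\qquad|\Sc|^{-j}\le T^{\eta/4}M^{-dj}\quad(0\le j\le J).
\end{equation}

\paragraph{One scale.} Let $\vartheta(x)=(q^{l-1}x_i\bmod1)_{i\le d,\,l\le n}$. Say that $x$ is \emph{$r$-close} to $v$ if every coordinate of $\vartheta(x)-v/q$ is within $rm/q^2$ of an integer.

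\begin{lemma}\label{gadget}
There are trigonometric polynomials $g_0\ge0$ and $0\le p_v\le1$, for $v\in\Sc$, each with $L^{O(1)}$ frequencies, coefficient $\ell_1$ norm $L^{O(1)}$ and degree $ML^{O(1)}$, such that:
\begin{enumerate}
\item if $x$ is $2$-close to $v\in\Sc$, then $g_0(x)\le T^{-10}$ and $p_v(x)\ge1-T^{-10}$;
\item if $g_0(x)\le1/4$, then $p_v(x)\le T^{-10}$ for all but at most one $v\in\Sc$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use three trigonometric polynomials in one variable, which take the following values up to an error $T^{-20}$.
\begin{itemize}
\item $\varphi_1$ is $0$ within $2m/q^2$ of $\{0,\dots,m-1\}/q$, and $1$ at distance at least $4m/q^2$ from this set.
\item $\varphi_2$ is $j^2$ within $4m/q^2$ of $j/q$, for $0\le j<m$.
\item $\varphi_3$ is $1$ within $1/(4q)$ of $0$, and $0$ at distance at least $3/(4q)$ from $0$.
\end{itemize}
Arcs with different prescribed values are at least $2q^{-2}$ apart. So we may convolve a piecewise constant function with the probability density proportional to $\cos^{2q^4L^2}(\pi t)$. This gives degree $L^{O(1)}$, with $0\le\varphi_1,\varphi_3\le1$ and $0\le\varphi_2\le m^2$.

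Write $v=\sum_{r<J}L^rv^{(r)}$, where the entries of $v^{(r)}$ lie in $\{0,\dots,L-1\}$. Define
\[
g_0=\sum_{i,l}\varphi_1(\vartheta_{il})+\Big(\sum_{i,l}\varphi_2(\vartheta_{il})-R\Big)^2,\qquad
p_v=\prod_{r<J}\varphi_3\big(\langle v^{(r)},\vartheta-v/q\rangle\big).
\]
Modulo $1$, each argument is a constant plus an integer linear form in $x$ with coefficients at most $M$. This gives the bounds on frequencies, norms and degrees.

If $x$ is $4$-close to $v'\in\Sc$, the $r$th argument in $p_v$ is $\langle v^{(r)},v'-v\rangle/q$, up to an error $4dnLm/q^2=o(1/q)$. The numerator is an integer of modulus at most $dnLm=o(q)$. Taking $v'=v$ gives property 1 for $p_v$, and the claim about $g_0$ is immediate.

If $g_0(x)\le1/4$, the first sum forces $x$ to be $4$-close to some $v'\in\{0,\dots,m-1\}^{d\times n}$. The square then forces $v'\in\Sc$. For any other $v\in\Sc$, we have $\langle v,v'-v\rangle=-\|v-v'\|_2^2/2\ne0$. So $\langle v^{(r)},v'-v\rangle\ne0$ for some $r$, and the corresponding factor of $p_v$ is at most $T^{-20}$.
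\end{proof}

\paragraph{The instances.} To each $(v_0,\dots,v_{J-1})\in\Sc^J$ associate the point $z$ with coordinates
\[
z_i=\sum_{j<J}\sum_{l=1}^n(v_j)_{il}\,q^{-jn-l}.
\]
These are $|\Sc|^J$ distinct points of the grid of mesh $1/W$, and $M^jz$ is $2$-close to $v_j$ for each $j$.

Let $s=\lceil\eb^{\,-b}\rceil$. Sample $s$ frequencies uniformly from $\{0,\dots,W-1\}^d$, and put $h(x)=s^{-1}\sum_i\cos(2\pi\omega_i\cdot x)$. By \eqref{maurey}, we can fix an outcome with $\|h-B_0\|_\infty\le C\sqrt{L/s}$. Define
\[
g(x)=T^{-\eta}\sum_{j<J}M^{-\nu(j+1)}g_0(M^jx),\qquad U_z(x)=h(x-z)\prod_{j<J}p_{v_j}(M^jx),\qquad f_z=\eps U_z-g .
\]
Then $|U_z|\le1$ and $f_z(z)\ge(1-o(1))\eps$.

The polynomial $\eps U_z$ has $sL^{O(1)}$ frequencies, coefficient norm $\eps L^{O(1)}$ and degree $WL^{O(1)}$. The $j$th term of $g$ has degree $M^{j+1}L^{O(1)}$. The factor $T^{-\eta}$ absorbs all powers of $L$, so Lemma~\ref{member} gives $f_z\in\F$.

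Under exponential eigendecay we have $s=1$, and $f_z$ has at most $L^{C_2}$ frequencies for a constant $C_2$. Moreover $w=\sum_\omega|\hat f_z(\omega)||\omega|^\nu\le T^{-\eta/2}$. Take $\lambda(\omega)=w|\hat f_z(\omega)||\omega|^{-\nu}$. Then $\|f_z\|_{H_k}=1$ and Assumption~\ref{ass}b holds. All eigenvalues are at most $T^{-\eta}$, which is below $\exp(-L^{C_2\beta_e})$ for large $T$ if $\beta_e<1/C_2$. So $f_z\in\F$ in this case too.

\paragraph{The information.} Fix $x$, and let $z$ be uniform among the points above. Let $j$ be the first index with $g_0(M^jx)>1/4$, and let $j=J$ if there is none. By Lemma~\ref{gadget}, \eqref{parseval} and the independence of $v_0,\dots,v_{J-1}$,
\[
\E_zU_z(x)^2\le2|\Sc|^{-J}+\frac{CL}s|\Sc|^{-j}.
\]
By \eqref{Jchoice}, $|\Sc|^{-J}\le T^{\eta/4}\eb^{\,\zeta}$. If $j<J$, then $M^{-\nu j}\le4T^{5\eta/4}g(x)$. Since $M^j\le\eb^{\,-1/\nu}$, we also have
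\[
\frac{M^{(\nu-d)j}}s\le\eb^{\,b}\max\{1,\eb^{\,D-1}\}\le\eb^{\,\zeta-1}.
\]
Using \eqref{Jchoice} once more, we obtain in all cases
\[
\E_zU_z(x)^2\le CLT^{\eta/2}\,\eb^{\,\zeta}\Big(1+\frac{g(x)}\eps\Big).
\]
Every run of the truncated policy therefore satisfies
\[
\sum_t\E_zU_z(x_t)^2\le2CLT^{\eta/2}\,\eb^{\,\zeta}T=o(\eps^{-2}).
\]

Run the truncated policy on the objective $-g$, independently of $z$. As $\eps^{-2}\le T$, Markov's inequality shows that it returns a point with $U_z>1/3$ with probability $o(1)$. The Kullback--Leibler divergence from this run to the run on $f_z$, averaged over $z$, is $\frac{\eps^2}2\E\sum_tU_z(x_t)^2=o(1)$. By Pinsker's inequality, the probability is still $o(1)$ under $f_z$. Lemma~\ref{reduce} gives $R^*(T)\ge\eps T/5=T^{\varrho(\zeta)-\eta}/5$. \qed

\end{document}
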